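# The Number of Sup-Inf Convolutions Needed for Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N(\gamma)$ be the least number of inf- and sup-convolutions with dilations of a convex kernel $\gamma$ whose composition makes every Lipschitz function differentiable. The Lasry–Lions theorem gives $N(\gamma)=2$ for the quadratic kernel. We compute $N(\gamma)$ for $\gamma(x)=\frac1q\|x\|_p^q$ on $\mathbb R^n$, where $n\ge3$ and $1<p,q<\infty$. It equals $3$ if $q<p=2$, it equals $n+2$ if $q\le p<2$, and it is infinite if $q>p$ or $p>2$. One $1$-Lipschitz function witnesses the lower bound for all choices of the dilations. For these kernels the result measures exactly the gap between Ivanov's classes of convolutionally weakly convex and weakly convex Lipschitz functions.

*Keywords:* Infimal convolution, Lasry–Lions regularization, weak convexity, lower bounds

*2020 Mathematics Subject Classification:* 49J52, 26B25, 41A30, 49L25

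## 1. Compositions of convolutions

We write $|\cdot|$ for the Euclidean norm and $\mathrm{Lip}$ for the set of globally Lipschitz functions on $\mathbb R^n$. "Differentiable" means differentiable at every point, unless a point is specified.

A *kernel* is a strictly convex $C^1$ function $\gamma:\mathbb R^n\to[0,\infty)$ such that $\gamma(0)=0$ and $\gamma(x)/|x|\to\infty$ as $|x|\to\infty$. Its gradient is a homeomorphism of $\mathbb R^n$. For $t>0$ put $\gamma_t(x)=t\gamma(x/t)$. The *inf-convolution* and the *sup-convolution* of $f$ with $\gamma_t$ are

$$
\begin{aligned}
I_tf(x)&=(f\boxplus\gamma_t)(x)=\inf_u\big(f(x-tu)+t\gamma(u)\big),\\
S_tf(x)&=(f\boxminus\gamma_t)(x)=\sup_u\big(f(x+tu)-t\gamma(u)\big).
\end{aligned}\tag{1}
$$

We let $I_0$ and $S_0$ be the identity and put $f_-(x)=-f(-x)$. Convexity gives

$$\gamma_{s+t}(x+y)\le\gamma_s(x)+\gamma_t(y).\tag{2}$$

The following relations are standard (see [6]):

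$$I_sI_t=I_{s+t},\qquad S_sS_t=S_{s+t},\qquad S_tI_tf\le f\le I_tS_tf,\qquad (I_tf)_-=S_t(f_-).\tag{3}$$

The last one lets us interchange $I$ and $S$, and we call it *duality*. By (3) and monotonicity, $I_tS_tI_t=I_t$ and $S_tI_tS_t=S_t$. Hence

$$I_cS_bI_a=I_{a-b+c},\qquad S_cI_bS_a=S_{a-b+c}\qquad\text{if } b\le\min\{a,c\}.\tag{4}$$

The set $U(x)$ of vectors $u$ attaining an extremum in (1) is the *optimal set* of that convolution at $x$. If $f$ is $L$-Lipschitz, then $I_tf$ and $S_tf$ are $L$-Lipschitz and differ from $f$ by at most $C_Lt$. Their optimal sets are nonempty and compact, and lie in a ball depending only on $L$ and $\gamma$. Danskin's formula [3] gives the directional derivative

$$(I_tf)'(x;h)=\min_{u\in U(x)}\langle\nabla\gamma(u),h\rangle,\tag{5}$$

and the same formula with a maximum holds for $S_tf$. So a convolution is differentiable at $x$ exactly when $U(x)$ is a singleton $\{u(x)\}$, and its gradient is then $\nabla\gamma(u(x))$. If this holds for all $x$, then $u(\cdot)$ is continuous. Formula (5) and these consequences also hold for any continuous $f$ whose optimal sets are nonempty and locally uniformly bounded.

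A *word of length $k$* is a composition $W=T_k\cdots T_1$, where $T_j\in\{I_{t_j},S_{t_j}\}$ and $t_j>0$. It is *alternating* if the letters $I$ and $S$ alternate. It is *smoothing* if $Wf$ is differentiable for all $f\in\mathrm{Lip}$. We denote by $N(\gamma)$ the least length of a smoothing word, with $N(\gamma)=\infty$ if there is none.

## 2. Regularization

Lasry and Lions [10] proved that $S_sI_t$ is smoothing for $\gamma(x)=\frac12|x|^2$ and $s<t$. Two convolutions also suffice, with $s/t$ small, if the Hessian of $\gamma$ lies between two positive multiples of the identity (see [10] and [11, Lemma 2.1]). Lions and Souganidis [11, Theorem 1.4] showed that within this class, for $n\ge2$, the sharp form of the underlying estimates holds only for quadratic kernels.

Other kernels and Banach spaces were considered by Attouch and Azé [1] and by Strömberg [13]. In superreflexive spaces, Cepedello Boiso [2] obtained smooth approximations from kernels that are not translation invariant, together with convex envelopes. Johanis [7] combined an inf-convolution with an insertion theorem. A single convolution with a power of the norm is studied in [8] and [9] under regularity assumptions on $f$.

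Longer words occur as solution operators of Hamilton–Jacobi equations in which the Hamiltonian changes sign in time. Gassiat, Gess, Lions and Souganidis [4] used the cancellations (4) to reduce such words. The next lemma rests on the same reduction.

**Lemma 2.1.** *For every kernel, $N(\gamma)\ge2$. A smoothing word of length $k=N(\gamma)$ is alternating and satisfies $t_1>t_2>\dots>t_k$.*

We ask what further convolutions can achieve when two fail. We know of no earlier example of a kernel with $2<N(\gamma)<\infty$.

## 3. Weak convexity

Following Ivanov [6], we write $f\in\mathcal{CWC}(\gamma_t)$ if $S_tI_tf=f$, and $f\in\mathcal{CWC}_-(\gamma_t)$ if $I_tS_tf=f$. Only real-valued $f$ will be needed. These conditions say that $f$ is in the range of $S_t$ or of $I_t$, respectively. The class

$$\mathcal D(\gamma_t)=\mathcal{CWC}(\gamma_t)\cap\mathcal{CWC}_-(\gamma_t)=\{f:\ S_tI_tf=I_tS_tf\}$$

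grows as $t$ decreases.

A function $f\in\mathrm{Lip}$ belongs to the class $\mathcal{WC}(\gamma_t)$ of *weakly convex* functions [5] if, for all $x$ and $u$, the equality $I_sf(x+su)=f(x)+s\gamma(u)$ holds for $s=t$ whenever it holds for some $s>0$. It belongs to $\mathcal{WC}_-(\gamma_t)$ if $f_-\in\mathcal{WC}(\gamma_t)$. Our kernels satisfy assumption (A1) of [6], so the following result applies.

**Proposition 3.1** ([6, Lemma 5.7 and Theorem 4.3]). *A function $f\in\mathrm{Lip}$ lies in $\mathcal{WC}(\gamma_t)$ if and only if $I_sf\in\mathcal{CWC}(\gamma_{t-s})$ for all $s\in[0,t)$. It lies in $\mathcal D(\gamma_t)$ if and only if it lies in $\mathcal{WC}(\gamma_t)\cap\mathcal{WC}_-(\gamma_t)$.*

**Lemma 3.2.** *Every Lipschitz function in $\mathcal D(\gamma_t)$ is differentiable. For $f\in\mathrm{Lip}$,*

$$I_tf\text{ is differentiable}\ \Longrightarrow\ f\in\mathcal{WC}(\gamma_t)\ \Longrightarrow\ I_{t/2}f\in\mathcal D(\gamma_{t/2}).$$

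*The same implications hold with $S$ and $\mathcal{WC}_-$ in place of $I$ and $\mathcal{WC}$.*

Thus one convolution maps $\mathrm{Lip}$ into a class $\mathcal{CWC}(\gamma_t)$, whereas exactly $N(\gamma)-1$ are needed to map it into a class $\mathcal{WC}(\gamma_t)$.

For the kernel $|x|^4$ on $\mathbb R^2$, Example 4.5 of [6] gives a function in $\mathcal{CWC}(\gamma)$ that belongs to no $\mathcal{WC}(\gamma_t)$. We determine how many convolutions such a defect can survive.

## 4. Main results

Let $1<p,q<\infty$. We write $N(n,p,q)$ for $N(\gamma)$ when

$$\gamma(x)=\frac1q\|x\|_p^q=\frac1q\Big(\sum_{i=1}^n|x_i|^p\Big)^{q/p},\qquad x\in\mathbb R^n.\tag{6}$$

**Theorem 4.1.** *For $n\ge3$,*

$$N(n,p,q)=\begin{cases}2,& q=p=2,\\ 3,& q<p=2,\\ n+2,& q\le p<2,\\ \infty,& q>p\ \text{ or }\ p>2.\end{cases}$$

*The formula also holds for $n=2$, except possibly when $q<p<2$ or $q\le2<p$.*

In particular, each of the values $2,3,4,\dots,\infty$ is attained by some kernel. We leave the two excluded planar cases open. In the first of them our proofs give $3\le N\le4$.

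The upper bounds come from an explicit regularization.

**Theorem 4.2.** *Let $\gamma$ be given by (6), with $q\le p\le2$ and $q<2$. Put $k=3$ if $p=2$, and $k=n+2$ if $p<2$. There are $\varepsilon_1\in(0,1)$ and $C>0$, depending only on $n,p,q$, with the following property. If $W$ is an alternating word of length $k$ with $t_{j+1}\le\varepsilon_1t_j$ for all $j$, then for every $f\in\mathrm{Lip}$*

$$Wf\in\mathcal{WC}(\gamma_{t_k})\cap\mathcal{WC}_-(\gamma_{t_k}),\qquad |\nabla Wf(x)-\nabla Wf(y)|\le Ct_k^{1-q}|x-y|^{q-1}.$$

*Moreover, $Wf\to f$ uniformly as $t_1\to0$.*

The lower bounds persist when the word is allowed to depend on the function.

**Theorem 4.3.** *Let $\gamma$ be given by (6). There is a $1$-Lipschitz function $f$ such that $Wf$ is not differentiable for any nonempty word $W$ of length less than $N(\gamma)$. If $W$ has length less than $N(\gamma)-1$, then $Wf$ belongs to none of the classes $\mathcal{WC}(\gamma_t)$, $\mathcal{WC}_-(\gamma_t)$, $t>0$.*

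Formulas (1) also define words on a Banach space.

**Corollary 4.4.** *Let $E=\ell_p$ or $E=L_p[0,1]$, where $1<p<\infty$ and $p\ne2$. Let $\gamma(x)=\frac1q\|x\|^q$ with $q>1$. For every word $W$ there is a Lipschitz function $f$ on $E$ such that $Wf$ fails to be Gâteaux differentiable at some point.*

**Example 4.5.** Take $n=p=2$ and $q=4$. Up to a constant factor, this is the kernel of [6, Example 4.5]. Let $f(x_1,x_2)=|x_1|-|x_2|$. By Lemma 5.9 below, no function $Wf$ is differentiable at the origin. By Lemma 3.2, no function $Wf$ belongs to any $\mathcal{WC}(\gamma_t)$.

## 5. Proofs

**Proof of Lemma 2.1.** The function $I_t(-|x_1|)$ is the minimum of two affine functions with different gradients. Together with duality, this gives $N(\gamma)\ge2$.

A shortest smoothing word is alternating by (3). Suppose that $j$ is the first index with $t_j\le t_{j+1}$. If $j>1$, then (4) replaces $T_{j+1}T_jT_{j-1}$ by one operator. If $j=1$ and, say, $T_1=I_{t_1}$, then $T_2T_1S_{t_1}=T_2$ by (4), so $T_k\cdots T_2$ is smoothing. Both cases contradict minimality. □

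**Proof of Lemma 3.2.** A Lipschitz function $g=I_t(S_tg)=S_t(I_tg)$ is touched at each point from above and from below by $C^1$ functions. Hence it is differentiable.

Let $I_tf$ be differentiable, with optimal vectors $u(x)$, and let $0<r\le t$. The map $u(\cdot)$ is continuous and bounded. By Brouwer's theorem, every $z$ can be written as $z=x-ru$ with $u=u(x)$. Then

$$I_{t-r}f(z)\le f(x-tu)+(t-r)\gamma(u)=I_tf(x)-r\gamma(u)\le S_rI_tf(z).$$

The opposite inequality follows from (3). So $I_{t-r}f\in\mathcal{CWC}(\gamma_r)$, and Proposition 3.1 gives $f\in\mathcal{WC}(\gamma_t)$.

The second implication follows from Proposition 3.1 with $s=t/2$, because $I_{t/2}f\in\mathcal{CWC}_-(\gamma_{t/2})$. The last assertion follows by duality. □

We begin with the upper bounds. For a kernel $\gamma$ put

$$B(u,v)=\gamma(u+v)-\gamma(u)-\langle\nabla\gamma(u),v\rangle.$$

**Lemma 5.1.** *Let $f\in\mathrm{Lip}$, $g=I_tf$ and $\varepsilon=s/t$. Suppose that $u$ and $u+v$ are optimal for $S_sg$ at $z$. Let $U$ be the optimal set of $I_tf$ at $x=z+su$. Then $\nabla\gamma(u)\in\operatorname{conv}\nabla\gamma(U)$, and there is $w\in U$ such that*

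$$B(u,v)\le\varepsilon^{-1}B(w,\varepsilon v).\tag{7}$$

*Proof.* For all $h$ we have $g(x+h)-g(x)\le s\gamma(u+h/s)-s\gamma(u)$, with equality at $h=sv$. By (5),

$$\min_{w\in U}\langle\nabla\gamma(w),h\rangle\le\langle\nabla\gamma(u),h\rangle\qquad\text{for all }h.$$

The separation theorem gives the first assertion. Choose $w\in U$ with $\langle\nabla\gamma(w),v\rangle\le\langle\nabla\gamma(u),v\rangle$. Then (7) follows from

$$s\big(\gamma(u+v)-\gamma(u)\big)=g(x+sv)-g(x)\le t\big(\gamma(w+\varepsilon v)-\gamma(w)\big).\qquad\square$$

**From here through Lemma 5.8, $\gamma$ is given by (6) with $q\le p\le2$ and $q<2$.** We write $\|\cdot\|=\|\cdot\|_p$ and $\psi(a)=|a|^{p-1}\operatorname{sgn}a$. Thus $\partial_i\gamma(u)=\|u\|^{q-p}\psi(u_i)$ for $u\ne0$. Until the end of the proof of Theorem 4.2, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $n,p,q$.

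**Lemma 5.2.** *Put $\rho(a,b)=b^2(|a|+|b|)^{p-2}$, with $\rho(a,0)=0$. For $v\ne0$,*

$$B(u,v)\asymp(\|u\|+\|v\|)^{q-p}\sum_i\rho(u_i,v_i).\tag{8}$$

*In particular,*

$$c\|v\|^2(\|u\|+\|v\|)^{q-2}\le B(u,v)\le C\|v\|^q.\tag{9}$$

*Proof.* Both sides of (8) are continuous and positive for $v\neq0$, and homogeneous of degree $q$. By compactness they are comparable on the set $\|v\|\ge\|u\|/2$.

Now let $\|v\|\le\|u\|/2$ and $x=u+\theta v$, $0\le\theta\le1$. Then $\|x\|\asymp\|u\|+\|v\|$. The derivative of $\theta\mapsto\gamma(x)$ is absolutely continuous. Almost everywhere the second derivative equals

$$\|x\|^{q-p}\Big[(p-1)Q-(p-q)\|x\|^{-p}\Big(\sum_i\psi(x_i)v_i\Big)^2\Big],\qquad Q=\sum_{v_i\ne0}|x_i|^{p-2}v_i^2.$$

By the Cauchy–Schwarz inequality, the bracket lies between $(q-1)Q$ and $(p-1)Q$. Taylor's formula therefore reduces (8) to

$$\int_0^1(1-\theta)|a+\theta b|^{p-2}\,d\theta\asymp(|a|+|b|)^{p-2},\qquad b\ne0.$$

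The lower bound is clear, and so is the upper bound when $|b|\le|a|/2$. When $|b|>|a|/2$, we use that the integral is at most $C|b|^{p-2}$, since $p>1$.

Finally, (9) follows from $v_i^2(\|u\|+\|v\|)^{p-2}\le\rho(u_i,v_i)\le|v_i|^p$. □

For $\xi\in\mathbb R^n$, let $\xi_1^*\ge\dots\ge\xi_n^*$ be the numbers $|\xi_i|$ in decreasing order. For $1\le j\le n$, a set $U$ has *property $(P_j)$* if

$$\xi,\xi'\in\operatorname{conv}\nabla\gamma(U),\quad|\xi_i|\ge\xi_j^*\quad\Longrightarrow\quad|\xi_i'|\ge\tfrac12|\xi_i|.$$

Property $(P_0)$ imposes no condition, and $(P_{n+1})$ means that $U$ is a singleton. The next lemma shows that each convolution brings one more coordinate under control.

**Lemma 5.3.** *There is $\varepsilon_0=\varepsilon_0(n,p,q)\in(0,1)$ such that the following holds for $f\in\mathrm{Lip}$, $s\le\varepsilon_0t$ and $0\le j\le n$. If all optimal sets of $g=I_tf$ have $(P_j)$, then all optimal sets of $S_sg$ have $(P_{j+1})$. If in addition $p=2$ and $j\ge1$, the latter sets are singletons.*

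*Proof.* We first show that, for a small $\delta=\delta(n,p,q)>0$ and $1\le l\le n$, a set $U\ni u$ has $(P_l)$ whenever

$$|v_i|\le\delta\max\{|u_i|,u_l^*\}\qquad\text{for all }i\text{ and all }v\in U-u.\tag{10}$$

The case $u=0$ is trivial. Otherwise put $\zeta=\nabla\gamma(u)$ and

$$M_i=\max\{|\zeta_i|,\zeta_l^*\}=\|u\|^{q-p}\max\{|u_i|,u_l^*\}^{p-1}.$$

We have $\|v\|\le n\delta\|u\|$ and $|\psi(u_i+v_i)-\psi(u_i)|\le2|v_i|^{p-1}$. So for small $\delta$ the inequalities $|\xi_i-\zeta_i|\le M_i/10$ hold on $\nabla\gamma(U)$, and hence on its convex hull. For $\xi,\xi'$ in this hull they give $\xi_l^*\ge0.9\,\zeta_l^*$. If $|\xi_i|\ge\xi_l^*$, it follows that $|\xi_i|\ge0.9M_i$. Then $|\xi_i'|\ge|\xi_i|-0.2M_i\ge|\xi_i|/2$, as required.

Now let $u$ and $u+v$, $v\ne0$, lie in one optimal set of $S_sg$. Take $w$ and $\varepsilon$ from Lemma 5.1. Put $A=\|u\|+\|v\|$ and $\rho_i=\rho(u_i,v_i)$.

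If $j=0$, then (7) and (9) give $(\|v\|/A)^{2-q}\le C\varepsilon^{q-1}$. For small $\varepsilon$ this implies (10) with $l=1$.

Let $j\ge1$, and let $J$ consist of $j$ indices with the largest $|u_i|$. By Lemma 5.1, property $(P_j)$ applies to the pair $\nabla\gamma(u),\nabla\gamma(w)$ in either order. The maximum norms of these gradients are therefore comparable, so $\|w\|\asymp\|u\|$. Property $(P_j)$ then gives $|w_i|\ge c|u_i|$ for $i\in J$. Consequently,

$$\|w\|+\varepsilon\|v\|\ge c\varepsilon A,\qquad\rho(w_i,\varepsilon v_i)\le C\varepsilon^p\rho_i\quad(i\in J).$$

For the other indices we use $\rho(w_i,\varepsilon v_i)\le\varepsilon^p|v_i|^p$. From (7) and (8) we obtain

$$\sum_i\rho_i\le C\varepsilon^{q-1}\Big(\sum_{i\in J}\rho_i+\sum_{i\notin J}|v_i|^p\Big).$$

If $j=n$ or $p=2$, the expression in parentheses is $\sum_i\rho_i>0$. This is impossible for small $\varepsilon$, so the optimal set is a singleton.

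In the remaining case put $V=\max_{i\notin J}|v_i|$ and $\mu=u_{j+1}^*=\max_{i\notin J}|u_i|$. Absorbing the sum over $J$, we get

$$0<\sum_i\rho_i\le C\varepsilon^{q-1}V^p.\tag{11}$$

If $V>\mu$, an index outside $J$ at which $V$ is attained has $\rho_i\ge V^p/2$. This contradicts (11) for small $\varepsilon$, so $0<V\le\mu$.

If now $|v_i|>\delta\max\{|u_i|,\mu\}$ for some $i$, then $\rho_i\ge(1+1/\delta)^{p-2}\delta^p\mu^p$. This again contradicts (11) for small $\varepsilon$. Hence (10) holds with $l=j+1$. □

**Proof of Theorem 4.2.** By duality, Lemma 5.3 also holds with $I$ and $S$ interchanged. Consider an alternating word with $t_{j+1}\le\varepsilon_0t_j$. By induction, the optimal sets of its $j$-th convolution have $(P_{j-1})$, and those of the $k$-th are singletons. So a word of this kind of length $k$ is smoothing.

Put $\varepsilon_1=\varepsilon_0/2$. Then $W$ remains smoothing when $t_k$ is doubled, and Lemma 3.2 gives $g=Wf\in\mathcal D(\gamma_{t_k})$. Proposition 3.1 yields the stated inclusion. The shifted kernels touching $g$ from above and below, together with (9), give

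$$|g(x+h)-g(x)-\langle\nabla g(x),h\rangle|\le Ct_k^{1-q}|h|^q.$$

Comparing these expansions at $x$ and at $y$, on the ball of radius $|x-y|$ about $y$, gives the Hölder estimate. Finally, $|Wf-f|\le C_Lkt_1$ if $f$ is $L$-Lipschitz. □

We turn to the finite lower bounds, assuming $n\ge2$. The plan is to remove one letter and one dimension from a smoothing word. To do so, we rescale the kernel near a distant point of the last coordinate axis. We then show that, in the limit, the first convolution imposes no restriction on finite data in a hyperplane.

Let $k=N(n,p,q)$, which is finite by Theorem 4.2. Halve the last parameter of a shortest smoothing word. By Lemmas 3.2 and 2.1 and duality, we obtain an alternating word of length $k$ and a number $r>0$ such that

$$W=W'S_sI_t,\qquad t=t_1>s=t_2>\dots>t_k,\qquad W(\mathrm{Lip})\subset\mathcal D(\gamma_r).\tag{12}$$

If $k=2$, put $t_3=0$. Fix $\sigma\in(t_3,s)$, and decrease $r$ so that $r<\sigma-t_3$. We shall evaluate these words with several kernels, always keeping their letters and parameters.

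Write $z=(x,y)\in\mathbb R^{n-1}\times\mathbb R$. For $a>0$ define the kernel

$$\Gamma^a(x,y)=\gamma(\alpha x,a+by)-\frac{a^q}{q}-a^{q-1}by,\qquad\alpha=a^{1-q/p},\quad b=\frac{a^{1-q/2}}{\sqrt{q-1}}.$$

As $a\to\infty$, we have the locally uniform convergence

$$\Gamma^a(x,y)\to\Lambda(x,y)=\bar\gamma(x)+\tfrac12y^2,\qquad\text{where }\bar\gamma(x)=\tfrac1p\|x\|^p.\tag{13}$$

Indeed, $Y=a+by$ satisfies $Y/a\to1$ and $\alpha^p/Y^p\sim a^{-q}$. Hence

$$\gamma(\alpha x,Y)=\frac{Y^q}{q}\Big(1+\frac{\alpha^p\|x\|^p}{Y^p}\Big)^{q/p}=\frac{Y^q}{q}+\bar\gamma(x)+o(1),$$

while $Y^q/q=a^q/q+a^{q-1}by+y^2/2+O(a^{-q/2})$.

The map $f\mapsto f(\alpha x,by)-a^{q-1}by$ is a bijection of $\mathrm{Lip}$. Substitution in (1) shows that it transforms the operators $I_t,S_t$ for $\gamma$ into those for $\Gamma^a$, up to translations and additive constants. Therefore

$$W(\mathrm{Lip})\subset\mathcal D(\Gamma_r^a)\quad\text{when $W$ is evaluated with }\Gamma^a.\tag{14}$$

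Let $\Gamma^{(\nu)}$ be kernels converging locally uniformly to $\Lambda$. The constant sequence is allowed. We write $h^\nu\to_\tau h$ if $h$ is continuous, $h^\nu\to h$ locally uniformly, and for some $C$

$$-C-\Gamma^{(\nu)}_\tau(-z)\le h^\nu(z)\le C(1+|z|)\qquad\text{for all }\nu,z.\tag{15}$$

Operators applied to $h^\nu$ use $\Gamma^{(\nu)}$, and those applied to $h$ use $\Lambda$.

**Lemma 5.4.** *Let $h^\nu\to_\tau h$. Then $S_\theta h^\nu\to_{\tau+\theta}S_\theta h$ for $\theta>0$, and $I_\theta h^\nu\to_{\tau-\theta}I_\theta h$ for $0<\theta<\tau$. The optimal sets of these convolutions of $h$ are nonempty and locally uniformly bounded. Consequently,*

$$h^\nu\to_\sigma h,\quad W'h^\nu\in\mathcal D(\Gamma_r^{(\nu)})\text{ for all }\nu\quad\Longrightarrow\quad W'h\in\mathcal D(\Lambda_r).\tag{16}$$

*Proof.* By convexity and uniform convergence on a large sphere, for each $M$ there is $C_M$ such that

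$$\Gamma^{(\nu)}(u)\ge M|u|-C_M\qquad\text{for all }\nu,u.\tag{17}$$

This gives the upper bound in (15) for $S_\theta h^\nu$. It also confines the suprema to a fixed ball when $z$ is bounded. The upper bound for $I_\theta h^\nu$ follows from $I_\theta h^\nu\le h^\nu$. The lower bound for $S_\theta h^\nu$ follows by taking $u=-z/(\tau+\theta)$ in (1), and that for $I_\theta h^\nu$ follows from (2).

To confine the infima, choose $\tau'\in(\theta,\tau)$ and put $\lambda=\theta/\tau'<1$. By (2),

$$h^\nu(z-\theta u)+\theta\Gamma^{(\nu)}(u)\ge-C-\Gamma^{(\nu)}_{\tau-\tau'}(-z)+\theta\omega^\nu(u),$$

where $\omega^\nu(u)=\Gamma^{(\nu)}(u)-\lambda^{-1}\Gamma^{(\nu)}(\lambda u)$. By convexity, $\omega^\nu$ is nondecreasing along rays from the origin. It converges locally uniformly to a function that is at least $(1-\lambda^{p-1})\Lambda$. So for bounded $z$ and large $\nu$ the infima are also confined to a fixed ball.

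The same bounds apply to $h$. Uniform convergence on balls now proves the assertions about $S_\theta$ and $I_\theta$.

Apply these assertions successively to the letters of $W'$. The indices $\sigma,\ \sigma-t_3,\ \sigma-t_3+t_4,\dots$ are all at least $\sigma-t_3>r$. We may therefore pass to the limit in $S_rI_rW'h^\nu=I_rS_rW'h^\nu$. □

Call a nonempty finite set $Z\subset\mathbb R^n$ *admissible* in either of the following cases:

(a) $q<p$, and $Z$ lies in $\Pi=\{y=0\}$;

(b) $q=p$, the set $Z$ lies in $\Pi=\{y=\ell(x)\}$ for a linear functional $\ell$, and its points have distinct last coordinates.

**Lemma 5.5.** *Let $Z$ be admissible and $L>0$. The following holds for all sufficiently large $a$. For every $z_0\in\mathbb R^n$ there is $w\in\mathbb R^n$ such that the function $K(z)=\Gamma_t^a(tw+z)-\Gamma_t^a(tw)$ satisfies*

$$K(\zeta-z_0)\ge L|\zeta-z_0|-1/L\qquad\text{for all }\zeta\in Z.\tag{18}$$

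*Proof.* We have $K(z)\ge\langle\nabla\Gamma^a(w),z\rangle$, and $\nabla\Gamma^a$ is onto. If $z_0\notin\Pi$, it suffices to let $\nabla\Gamma^a(w)$ be a long normal vector pointing from $z_0$ towards $\Pi$.

Let $z_0\in\Pi$, so that $Z-z_0\subset\Pi$. We take $w=(w',-a/b)$, which gives

$$K(x,y)=t\gamma\big(\alpha w'+\alpha x/t,\ by/t\big)-t\gamma(\alpha w',0)-a^{q-1}by.$$

In case (a) choose $w'=0$. Then $K(x,0)=t^{1-q}\alpha^q\|x\|^q/q$. Since $\alpha\to\infty$, this is at least $L|x|-1/L$ for all $x$ once $a$ is large.

In case (b) we have $\alpha=1$ and

$$K(x,y)\ge\langle\nabla\bar\gamma(w'),x\rangle-a^{p-1}by+t^{1-p}b^p|y|^p/p.\tag{19}$$

Let $\zeta_*$ be a point of $Z$ whose last coordinate is nearest to that of $z_0$. Choose $e$ with $|e|=L$ and $\langle e,\zeta_*-z_0\rangle=L|\zeta_*-z_0|$. Since $\nabla\bar\gamma$ is onto, we can choose $w'$ so that the linear part of (19) equals $\langle e,\cdot\rangle$ on $\Pi$. Then (18) holds at $\zeta_*$.

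Let $d>0$ be the least gap between the last coordinates of points of $Z$. For any other $\zeta\in Z$, the last coordinate of $\zeta-z_0$ has modulus at least $d/2$. Hence

$$K(\zeta-z_0)\ge L|\zeta-z_0|-2L\operatorname{diam}Z+t^{1-p}b^p(d/2)^p/p.$$

Since $b\to\infty$, this gives (18) for all large $a$, independently of $z_0$. □

**Lemma 5.6.** *Let $Z$ be admissible, let $F:Z\to\mathbb R$, and put*

$$h(z)=\max_{\zeta\in Z}\big(F(\zeta)-\Lambda_s(\zeta-z)\big).\tag{20}$$

*Then $W'h\in\mathcal D(\Lambda_r)$.*

*Proof.* For $\nu\in\mathbb N$ put $F^\nu(z)=\max_{\zeta\in Z}(F(\zeta)-\nu|z-\zeta|)$. Apply Lemma 5.5 with $L=\nu$ and a sufficiently large $a=a_\nu\ge\nu$. Put $\Gamma^{(\nu)}=\Gamma^{a_\nu}$.

For each $z_0$, the corresponding function

$$z\mapsto F^\nu(z_0)+1/\nu+K(z-z_0)$$

is at least $F$ on $Z$, and it is less than $F^\nu+2/\nu$ in a neighbourhood of $z_0$. Finitely many such neighbourhoods cover the ball $|z|\le\nu$. Let $g^\nu$ be the minimum of the corresponding functions and the constant $\max F$. Then

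$$g^\nu\le\max F,\qquad g^\nu\ge F\text{ on }Z,\qquad g^\nu(z)\le F^\nu(z)+2/\nu\ \text{ for }|z|\le\nu.\tag{21}$$

The function $g^\nu$ is locally Lipschitz and constant outside a compact set, so it is Lipschitz. As the minimum of a constant and of shifted copies of $\Gamma_t^{(\nu)}$, it lies in the range of $I_t$. Thus $g^\nu=I_tS_tg^\nu$. Put $h^\nu=S_sg^\nu$. By (14),

$$W'h^\nu=W(S_tg^\nu)\in\mathcal D(\Gamma_r^{(\nu)}).$$

In view of (16), it remains to prove that $h^\nu\to_\sigma h$. By (21),

$$\max_{\zeta\in Z}\big(F(\zeta)-\Gamma_s^{(\nu)}(\zeta-z)\big)\le h^\nu(z)\le\max F.\tag{22}$$

Together with $\Gamma_s^{(\nu)}(\zeta-z)\le\Gamma_{s-\sigma}^{(\nu)}(\zeta)+\Gamma_\sigma^{(\nu)}(-z)$, this gives (15) with $\tau=\sigma$.

Let $z^\nu\to z$, and choose $\zeta^\nu$ with $h^\nu(z^\nu)=g^\nu(\zeta^\nu)-\Gamma_s^{(\nu)}(\zeta^\nu-z^\nu)$. By (17), (21) and (22), the points $\zeta^\nu$ are bounded and the values $g^\nu(\zeta^\nu)$ are bounded below. If $\zeta^\nu\to\zeta$ along a subsequence, the last inequality in (21) forces $\zeta\in Z$ and $\limsup g^\nu(\zeta^\nu)\le F(\zeta)$ along it. Hence $\limsup h^\nu(z^\nu)\le h(z)$. By (22) we also have $\liminf h^\nu(z^\nu)\ge h(z)$. This proves locally uniform convergence. □

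**Lemma 5.7.** $N(n,p,q)\ge N(n-1,p,p)+1$.

*Proof.* First we check that Lemma 5.6 holds for every nonempty finite $Z\subset\{y=0\}$. Only the case $q=p$ needs an argument. Choose a linear functional $\ell$ that separates the points of $Z$, and move each point $(x,0)$ to $(x,\ell(x)/\nu)$. The new sets are admissible. Now apply (16) with $\Gamma^{(\nu)}=\Lambda$.

Let $F$ be Lipschitz on $\mathbb R^{n-1}$, which we identify with $\{y=0\}$. Take an increasing sequence of finite sets whose union is dense in this hyperplane. The corresponding functions (20) increase to

$$h(x,y)=S_sF(x)-\frac{y^2}{2s},$$

where operators on functions of $x$ use the kernel $\bar\gamma$. The convergence is locally uniform by Dini's theorem. The bounds (15) with $\tau=\sigma$ hold because the sequence lies between its first term and $h$. Hence $W'h\in\mathcal D(\Lambda_r)$ by (16).

Convolutions with $\Lambda$ act separately on the two summands of $h$. Therefore

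$$W'h(x,y)=W'S_sF(x)-\frac{y^2}{2\tau},\qquad\tau=t_2-t_3+t_4-\cdots>r.$$

The second summand is fixed by both $S_rI_r$ and $I_rS_r$. So $W'S_sF\in\mathcal D(\bar\gamma_r)$. Thus $W'S_s$ is a smoothing word of length $k-1$ for $\bar\gamma$. □

Starting the induction at $n=1$ would give only the bound $n+1$. The tilted hyperplanes in (b) supply the missing unit. We use a maximum of two shifted kernels, as in [6, Example 4.5] and, earlier, in Loeper's work on optimal transport [12].

**Lemma 5.8.** $N(2,p,p)\ge4$ *for* $1<p<2$.

*Proof.* Lemmas 5.7 and 2.1 give $k\ge3$. Suppose that $k=3$, so that $W'=I_\tau$ with $\tau=t_3<s$. Here $\Lambda(x,y)=|x|^p/p+y^2/2$. Put $e=(1,1)$, so that $\nabla\Lambda(e)=e$, and let

$$h=\max\{h_0,h_1\},\qquad h_0(z)=-\Lambda_s(-z),\qquad h_1(z)=\Lambda_s(se)-\Lambda_s(se-z).$$

The set $\{0,se\}$ is admissible. By Lemma 5.6, $I_\tau h=S_r(I_{r+\tau}h)$. The extrema on both sides are attained by Lemma 5.4, so $I_\tau h$ is touched everywhere from both sides by $C^1$ functions. It is therefore differentiable, and it is $C^1$ by the remarks following (5).

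Consider $\Psi=\Lambda_\tau-I_\tau h$. It is nonnegative because $h(0)=0$. It tends to $+\infty$ at infinity because $h$ is bounded above. By (2), $I_\tau h_0(0)\ge0$ and $I_\tau h_1(\tau e)\ge\tau\Lambda(e)$. So $\Psi(0)=\Psi(\tau e)=0$.

Courant's mountain pass theorem [14, Theorem II.1.1] states that a $C^1$ function on $\mathbb R^n$ which tends to $+\infty$ at infinity and has two strict local minima has a third critical point. If one of our two minima is not strict, then $\Psi$ has a third zero. In either case $\Psi$ has a critical point $\tau u$ with $u\notin\{0,e\}$.

By (5), the vector $u$ is optimal for $I_\tau h$ at $\tau u$. This means that

$$h(z)\ge\Lambda_\tau(\tau u)-\Lambda_\tau(\tau u-z)\qquad\text{for all }z.\tag{23}$$

Comparing first-order terms at $0$ gives $\max\{0,\langle e,z\rangle\}\ge\langle\nabla\Lambda(u),z\rangle$ for all $z$. Hence $\nabla\Lambda(u)=\lambda e$ with $0<\lambda<1$. In particular, $\Lambda$ is $C^2$ near $u$, as it is near $e$.

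Fix $\kappa\in(p,2)$ and take $z=(\eta,-\eta-\eta^\kappa)$ with $\eta\downarrow0$. The right side of (23) is $-\lambda\eta^\kappa+O(\eta^2)$. On the other hand,

$$h_0(z)\le-s^{1-p}\eta^p/p,\qquad h_1(z)=-\eta^\kappa+O(\eta^2).$$

This contradicts (23) for small $\eta$. □

For the infinite values we find a class of saddles that is invariant under both convolutions. Symmetric saddles were used against a single convolution in [6, Example 4.5] and in the proof of [11, Theorem 1.4].

**Lemma 5.9.** *Let $\gamma$ be a kernel on $\mathbb R^2$ that is even in each variable, and let $m>1$. Suppose that $\gamma(u)=o(|u|^m)$ as $u\to0$. Suppose also that on each compact subset of $\mathbb R^2\setminus\{0\}$ there is $c>0$ with*

$$u_i\,\partial_i\gamma(u)\ge c|u_i|^m,\qquad i=1,2.\tag{24}$$

*Let $f(x,y)=|x|-|y|$. Then $Wf$ is not differentiable at the origin for any word $W$.*

*Proof.* Let $\mathcal K$ consist of the Lipschitz functions $g$ that are even in each variable and have the following property. For every $R$ there is $c>0$ such that, on $[0,R]^2$, the function $g-cx^m$ is nondecreasing in $x$ and $g+cy^m$ is nonincreasing in $y$. Clearly $f\in\mathcal K$.

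Let $g\in\mathcal K$. For $x,y\ge0$ and small $\eta>0$ we have $g(x,y+\eta)\le g(x,y)-c\eta^m$. Since $\gamma(u)=o(|u|^m)$, the vector $0$ is nowhere optimal for $I_tg$. The optimal set at the origin is symmetric, so it is not a singleton. Thus $I_tg$ is not differentiable at the origin.

We claim that $I_tg\in\mathcal K$. It is Lipschitz and even in each variable. The optimal vectors at points of $[0,R]^2$ form a compact set not containing $0$, so (24) holds on that set.

Let $I_tg$ be differentiable at $z=(x,y)\in(0,R)^2$, with optimal vector $u$ and gradient $\xi=\nabla\gamma(u)$. Put $z_0=(x_0,y_0)=z-tu$. The kernel is strictly increasing in each $|u_i|$. Hence $x_0,y_0\ge0$, since a reflection would otherwise improve $z_0$. Also $x_0\le x$ and $y_0\ge y$, since replacing $x_0$ by $x$, or $y_0$ by $y$, would otherwise improve it.

Optimality gives $g(z_0+h)\ge g(z_0)+\langle\xi,h\rangle+o(|h|)$. Take $h=(0,\eta)$ and, if $x_0>0$, also $h=(-\eta,0)$. Together with (24) and $u_1\ge0$, this yields

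$$\xi_2\le-cy_0^{m-1}\le-cy^{m-1},\qquad\xi_1\ge c\max\{x_0,u_1\}^{m-1}\ge c\Big(\frac{x}{1+t}\Big)^{m-1},$$

with $c>0$ independent of $z$. By Rademacher's theorem these inequalities hold almost everywhere in $(0,R)^2$. Integration and continuity prove the claim.

Replacing $g(x,y)$ by $-g(y,x)$ and $\gamma(x,y)$ by $\gamma(y,x)$ gives the same conclusions for $S_tg$. Induction on the length of $W$ finishes the proof. □

**Proof of Theorem 4.1.** If $p=q=2$, then (7) reads $|v|^2\le\varepsilon|v|^2$. So $S_sI_t$ is smoothing for $s<t$, and $N=2$ by Lemma 2.1.

The other finite upper bounds follow from Theorem 4.2. For $q<p=2$ and $n\ge2$, Lemmas 5.7 and 2.1 give $N\ge3$. For $p<2$, Lemmas 5.8 and 5.7 give $N(n,p,p)\ge n+2$ for all $n\ge2$, by induction. One more application of Lemma 5.7 gives $N(n,p,q)\ge n+2$ for $q<p<2$ and $n\ge3$.

It remains to treat the infinite values. On functions of the first $l$ coordinates, convolutions with (6) act as the corresponding convolutions on $\mathbb R^l$. So it suffices to consider the following three cases.

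*Case 1: $n=2$, $p\le2$, $q>p$.* We have $u_i\partial_i\gamma(u)=\|u\|_p^{q-p}|u_i|^p$. Lemma 5.9 applies with $m=p$.

*Case 2: $n=2$, $p>2$, $q>2$.* A linear change of variables does not affect $N$. Consider $\tilde\gamma(x,y)=\gamma(x+y,x-y)$. This kernel is even in each variable, symmetric in $x$ and $y$, and $o(x^2+y^2)$ at the origin. With $\psi(a)=|a|^{p-1}\operatorname{sgn}a$ we have $\partial_i\gamma=\vartheta\,\psi(u_i)$, where $\vartheta$ is continuous and positive away from $0$. Therefore

$$x\,\partial_x\tilde\gamma=\vartheta x\big(\psi(y+x)-\psi(y-x)\big)=(p-1)\vartheta x^2\int_{-1}^1|y+\lambda x|^{p-2}\,d\lambda.$$

The integral is continuous and positive away from the origin. Lemma 5.9 applies with $m=2$.

*Case 3: $n=3$, $q\le2<p$.* Consider functions of the form $g(x_1,x_2)+x_3$. Up to additive constants, both convolutions act on $g$ as convolutions with

$$\hat\gamma(u_1,u_2)=\min_{u_3}\big(\gamma(u_1,u_2,u_3)-u_3\big)+1-\frac1q.$$

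The minimizer $u_3$ is unique and depends continuously on $(u_1,u_2)$. It is nonzero, since $\partial_3\gamma=1$ there. Hence $\hat\gamma$ is a kernel with $\partial_i\hat\gamma=\vartheta\,\psi(u_i)$, where $\vartheta=\|(u_1,u_2,u_3)\|_p^{q-p}$ is continuous and positive on all of $\mathbb R^2$.

In particular, $\hat\gamma(u)=O(|u|^p)=o(|u|^2)$ at the origin. The kernel $\hat\gamma$ is also invariant under sign changes and permutation of the coordinates. So the argument of Case 2 applies to it. □

**Proof of Theorem 4.3.** For a nonempty word $W$ with last parameter $2r$, let $W^\circ$ be the same word with last parameter $r$. Put

$$\Delta_Wf=I_rS_rW^\circ f-S_rI_rW^\circ f\ge0.$$

By Lemma 3.2, $\Delta_Wf$ vanishes identically if $Wf$ is differentiable.

Let $W$ have length less than $N(\gamma)$. Then $W^\circ$ is not smoothing, so $\Delta_Wg\not\equiv0$ for some $g\in\mathrm{Lip}$. After a translation and the addition of a constant, we have $g(0)=0$ and $\Delta_Wg(0)>0$. The map $g\mapsto\lambda^qg(\cdot/\lambda)$ commutes with all words and multiplies Lipschitz constants by $\lambda^{q-1}$. So we may take $g$ to be $1$-Lipschitz.

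By (3) and the bound $C_Lt$ of Section 1, the number $\Delta_Wg(0)$ depends continuously on the parameters of $W$. Every open cover of the space of words has a countable subcover. Hence there are $1$-Lipschitz functions $g_1,g_2,\dots$, vanishing at $0$, such that each nonempty word $W$ of length less than $N(\gamma)$ satisfies $\Delta_Wg_\nu(0)>0$ for some $\nu$. We repeat each function infinitely often in the sequence.

Choose points $z_\nu$ with $|z_\nu-z_\mu|\ge2(\nu+\mu)$ for $\nu\ne\mu$. Put $f(z)=g_\nu(z-z_\nu)$ for $|z-z_\nu|\le\nu$. This function is $1$-Lipschitz on the union of these balls. Extend it to $\mathbb R^n$ with the same constant.

For $1$-Lipschitz functions, the value of $\Delta_W$ at a point depends only on the restriction to a ball about that point, whose radius is determined by $W$. Hence $\Delta_Wf(z_\nu)=\Delta_Wg_\nu(0)>0$ for a suitable large $\nu$. So $Wf$ is not differentiable.

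The second assertion follows from Lemma 3.2, since one more convolution would make a function in $\mathcal{WC}(\gamma_t)$ or $\mathcal{WC}_-(\gamma_t)$ differentiable. □

**Proof of Corollary 4.4.** Choose $n\ge3$ such that $n+2$ exceeds the length of $W$. There is a projection $P$ of norm one from $E$ onto an isometric copy of $\ell_p^n$. Since $\gamma(Pu)\le\gamma(u)$, we have $W(g\circ P)=(Wg)\circ P$ for every Lipschitz function $g$ on that copy.

By Theorem 4.1 we can choose $g$ so that $Wg$ is not differentiable. Gâteaux and Fréchet differentiability coincide for Lipschitz functions in finite dimensions. Hence $f=g\circ P$ has the required property. □
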